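\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{definition}[prop]{Definition}
\newtheorem{corollary}[prop]{Corollary}
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{remark}[prop]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Y}{\mathbf Y}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Quartic variation of the semilinear stochastic heat equation: two-sided rates of asymptotic independence from arbitrary subsets of the data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the stochastic heat equation on the real line with Lipschitz drift, additive space-time white noise and zero initial value, observed at one spatial point and at $N$ equidistant times. For every subset of the observations, we compare the joint law of this subset and of the renormalized quartic variation with the law obtained when the variation is replaced by an independent copy of its Gaussian limit. We determine the Wasserstein and total variation distances between these laws, up to constant factors and an additive error $O(N^{-1/2})$, in terms of the gaps between the selected times. In the Wasserstein distance, asymptotic independence holds for every choice of subsets, and the rate for the full sample is exactly $N^{-1/4}$. In total variation, it holds if and only if the subset has $o(N)$ elements. The Kolmogorov distance is $O(N^{-1/2+\eps})$ uniformly over the subsets. For large $N$, the same bounds hold for the associated estimator of the viscosity parameter.
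\end{abstract}

{\bf 2010 AMS Classification Numbers:} 60H15, 60H07, 60F05.

{\bf Key Words and Phrases:} stochastic heat equation; quartic variation; Stein-Malliavin calculus; asymptotic independence; total variation.

\section{Introduction}

The combination of Stein's method with Malliavin calculus, due to Nourdin and Peccati \cite{NP1,NP}, turns Gaussian integration by parts into bounds for normal approximation. Pimentel \cite{Pi} and Tudor \cite{T} adapted it to compare the law of a pair $(X,\Y)$ with $\PP_Z\otimes\PP_{\Y}$, where $Z$ is Gaussian. A small distance between these two laws means that $X$ is close to $Z$ in law and is nearly independent of $\Y$. For vectors of multiple stochastic integrals, bounds on the distance to independence that need no Gaussian limit were recently obtained in \cite{BTZ}.

Here $X$ is a power variation of the solution $u$ to the semilinear stochastic heat equation \eqref{spde}, whose drift $b$ is Lipschitz. Such variations, and their use in statistics, are studied in \cite{BT,Ch,CH,PT,Sw}, among others. The data are $u(i/N,x)$, $1\le i\le N$, with $x$ fixed. They define a renormalized quartic variation $U_N$, with Gaussian limit $Z$, and an estimator $\widehat\theta_N$ of the viscosity parameter. Given
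\[
J=\{q_1<\dots<q_m\}\subset\{1,\dots,N\},\qquad \Y_J=(u(q/N,x),\ q\in J),
\]
we ask how far $\PP_{(U_N,\Y_J)}$ is from $\PP_Z\otimes\PP_{\Y_J}$. In this introduction, $d_W$, $d_{TV}$ and $d_K$ denote the Wasserstein, total variation and Kolmogorov distances between these two laws.

The question comes from C\^impean, Nachit and Tudor \cite{CNT}, which is the closest earlier work. Their main result \cite[Theorem 4.5]{CNT} states that, for $3/4<\beta<1$,
\begin{equation}\label{old}
d_W\le C\Big(\sqrt{m/N}+mN^{-\beta}+N^{3/4-\beta}\Big).
\end{equation}
This gives asymptotic independence when $m=O(N^\alpha)$ with $\alpha<1$. For $b\equiv0$ they state the bound $C\sqrt{m/N}$, and deduce that $d_K\to0$ if $m=o(\sqrt N)$. The estimator is treated there only under weaker notions of independence.

We show that the distances are governed by the gaps $\ell_k=q_k-q_{k-1}$, where $q_0=0$. Set
\begin{equation}\label{rates}
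w_N(J)=\frac1{N^{3/4}}\Big(\sum_{k=1}^m\frac{(1+\log\ell_k)^2}{\sqrt{\ell_k}}\Big)^{1/2},\qquad
\tau_N(J)=\frac1{N^{1/2}}\Big(\sum_{k=1}^m\frac{(1+\log\ell_k)^2}{\ell_k}\Big)^{1/2}.
\end{equation}
Theorem \ref{main} states that, uniformly in $N$ and $J$,
\begin{gather*}
d_W+N^{-1/2}\asymp w_N(J)+N^{-1/2},\qquad d_{TV}+N^{-1/2}\asymp\tau_N(J)+N^{-1/2},\\
d_K\le C_\eps N^{-1/2+\eps}\quad\text{for every }\eps>0.
\end{gather*}
Theorem \ref{est} gives the same estimates for $\sqrt N(\widehat\theta_N-\theta)$ when $N\ge33$. In particular, \eqref{old} is replaced by
\[
d_W\le C\big(\sqrt m\,N^{-3/4}+N^{-1/2}\big)\le CN^{-1/4},
\]
and no restriction on $m$ is needed. For the full sample the order $N^{-1/4}$ is exact. In that case $U_N$ is a function of $\Y_J$. Informally, its gradient has size $N^{1/4}$, so Lipschitz test functions hardly detect the dependence. Total variation does detect it: $d_{TV}\to0$ if and only if $m=o(N)$. This threshold is analogous to the one found by Diaconis and Freedman \cite{DF} for independent variables conditioned on their sum.

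Our limiting variance differs from the one in \cite{CNT}. Estimate (21) there bounds the covariance of distinct increments by $CN^{-2}$, whereas adjacent increments have a covariance of order $N^{-1/2}$; see \eqref{Gamma}. The value $384/(\pi\theta)^2$ must therefore be replaced by $4\sigma^2/(\pi\theta)^2$, with $\sigma^2>96$ given by \eqref{sigma}, in agreement with the linear case in \cite{CH}. The bound \eqref{old} should be read with this correction. We use none of the estimates of \cite{CNT}.

The proof does not replace $\Y_J$ by its linear counterpart, since the difference does not tend to zero. We derive instead an integration by parts formula for the semilinear increments, by Bismut's method of differentiating the Girsanov formula \cite{Bi}. We then use the known fact (see e.g.\ \cite{HNV}) that Stein's method can be run with any vector field whose divergence is the given functional. The main new step is the construction of fields that move the selected data very little, or not at all. A maximum principle for the fractional Laplacian controls the effect of the drift uniformly in $J$.

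The paper is organized as follows. Section \ref{s2} introduces the equation and the statistics. Section \ref{s3} studies the increments, first in the linear and then in the semilinear case. Sections \ref{s4} and \ref{s5} treat the asymptotic independence for the quartic variation and for the estimator. The Appendix collects the tools from Gaussian analysis and Stein's method.

\section{Preliminaries}\label{s2}

Throughout, $c,C>0$ depend only on $\theta$, $b$ and the parameters shown as subscripts, and never on $N$ or $J$. The symbol $\asymp$ denotes a two-sided bound with such constants. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_p$ for the norm of $L^p(\Omega)$.

\subsection{The semilinear stochastic heat equation}

Let $\theta>0$, let $b:\R\to\R$ be Lipschitz with constant $L$, and let $W$ be a space-time white noise. We consider
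\begin{equation}\label{spde}
\partial_tu=\frac\theta2\Delta u+b(u)+\dot W\quad\text{on }(0,1]\times\R,\qquad u(0,\cdot)=0.
\end{equation}
With $G_r(y)=(2\pi\theta r)^{-1/2}e^{-y^2/(2\theta r)}$, the mild solution is $u=u_0+X$, where
\[
u_0(t,x)=\int_0^t\!\!\int_\R G_{t-s}(x-y)W(ds,dy),\qquad X(t,x)=\int_0^t\!\!\int_\R G_{t-s}(x-y)b(u(s,y))\,dy\,ds.
\]
We use the following standard facts (see \cite[Chapter 4]{DS}). The solution exists and is unique, pathwise and in law, among predictable fields with bounded second moments. For $p\ge1$, $s,t\in[0,1]$ and $x,y\in\R$,
\begin{equation}\label{reg}
\|u(t,x)\|_p\le C_p,\qquad \|u(t,x)-u(s,y)\|_p\le C_p\big(|t-s|^{1/4}+|x-y|^{1/2}\big).
\end{equation}
The semigroup property gives
\begin{equation}\label{cov}
\E[u_0(t,x)u_0(s,y)]=\frac12\int_{|t-s|}^{t+s}G_r(x-y)\,dr.
\end{equation}

\subsection{The quartic variation and the viscosity estimator}

Fix $x\in\R$, let $t_i=i/N$, and define
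\begin{gather*}
V_N=\sum_{i=1}^N\big(u(t_i,x)-u(t_{i-1},x)\big)^4,\qquad U_N=\sqrt N\Big(V_N-\frac6{\pi\theta}\Big),\\
\widehat\theta_N=\frac6{\pi V_N},\qquad \overline\theta_N=\sqrt N\,(\widehat\theta_N-\theta).
\end{gather*}
Put
\begin{equation}\label{sigma}
\rho(k)=\tfrac12\big(|k+1|^{1/2}+|k-1|^{1/2}-2|k|^{1/2}\big),\qquad \sigma^2=\sum_{k\in\mathbb Z}\big(72\rho(k)^2+24\rho(k)^4\big).
\end{equation}
Let $Z_0\sim N(0,\sigma^2)$. The limits in law of $U_N$ and $\overline\theta_N$ will be $Z=\frac2{\pi\theta}Z_0$ and $Z_1=-\frac\theta3Z_0$.

With $\kappa=(\pi\theta N/2)^{1/4}$, the normalized increments are $\xi_i=\kappa\,(u(t_i,x)-u(t_{i-1},x))$. We define $\xi_i^0$ in the same way from $u_0$. Then
\begin{equation}\label{red}
U_N=\frac2{\pi\theta}\,\mathcal F,\qquad \overline\theta_N=-\frac\theta3\,\frac{\mathcal F}{1+\mathcal F/(3\sqrt N)},\qquad\text{where }\ \mathcal F=\frac1{\sqrt N}\sum_{i=1}^N(\xi_i^4-3).
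\end{equation}

For laws $\mu,\mu'$ on $\R^n$, the Wasserstein distance $d_W(\mu,\mu')$ is the supremum of $|\int h\,d\mu-\int h\,d\mu'|$ over the functions $h$ that are $1$-Lipschitz for the Euclidean norm, as in \cite{CNT}. The distances $d_{TV}$ and $d_K$ are the suprema of $|\mu(E)-\mu'(E)|$ over Borel sets $E$ and over orthants $E=\prod_i(-\infty,y_i]$, respectively. Finally, we abbreviate
\[
\Lambda(\ell)=1+\log\ell,\qquad \omega(\ell)=\Lambda(\ell)/\sqrt\ell .
\]

\section{Behavior of the temporal increments}\label{s3}

\subsection{The linear stochastic heat equation}

Let $R(s,t)=\frac12(|t+s|^{1/2}-|t-s|^{1/2})$. By \eqref{cov}, this is the covariance of $\kappa u_0(\cdot/N,x)$. Hence $\xi^0$ has the covariance matrix $\Gamma=(\Gamma_{ij})_{i,j\le N}$, where
\begin{equation}\label{Gamma}
\Gamma_{ij}=\rho(i-j)+\rho(i+j-1).
\end{equation}
We have $\rho(0)=1$, $\sum_{k\in\mathbb Z}\rho(k)=0$, and $-\rho(k)\asymp|k|^{-3/2}$ for $k\ne0$. If we use \eqref{Gamma} to define $\Gamma_{ij}$ for all $i,j\ge1$, it follows that
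\begin{equation}\label{rows}
\Gamma_{ij}<0\ \ (i\ne j),\qquad \sum_{j\ge1}\Gamma_{ij}=0,\qquad \Gamma_{ii}\le1,\qquad\sum_{i\ge1}(1-\Gamma_{ii})\le\tfrac12 .
\end{equation}
For $\alpha\in\{\frac12,1\}$ one has $\sum_{h\ge1}h^{-1-\alpha}(1-\cos h\lambda)\asymp\lambda^\alpha$ on $(0,\pi]$. So the spectral density
\[
f(\lambda)=\sum_{k\in\mathbb Z}\rho(k)\cos k\lambda=2\sum_{h\ge1}|\rho(h)|(1-\cos h\lambda)
\]
satisfies $f(\lambda)\asymp\lambda^{1/2}$ and $f\le2$. The functions $\sqrt{2/\pi}\cos((i-\frac12)\lambda)$, $i\geq 1$, are orthonormal on $(0,\pi)$. In this system, multiplication by $f$ has the matrix \eqref{Gamma}. For $a\in\R^N$ put $\hat a(\lambda)=\sqrt{2/\pi}\sum_ia_i\cos((i-\frac12)\lambda)$. Then
\begin{equation}\label{four}
|a|^2=\int_0^\pi\hat a^2,\qquad a\cdot\Gamma a=\int_0^\pi f\hat a^2,\qquad |\Gamma a|^2\le\int_0^\pi f^2\hat a^2\le C\int_0^\pi\lambda\,\hat a(\lambda)^2d\lambda .
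\end{equation}
In particular, $\Gamma$ is invertible and $\|\Gamma\|\le2$. We set $A=\Gamma^{1/2}$ and denote by $(e_i)$ the canonical basis of $\R^N$. A \emph{block} is a nonempty set $B$ of consecutive integers in $\{1,\dots,N\}$. Its cardinality is $|B|$ and its indicator vector is $\one_B$.

\begin{lemma}\label{blocks}
Let $B$ be a block, and let $B_1,\dots,B_m$ be disjoint blocks.
\begin{enumerate}
\item[(i)] If $a$ is supported in $B$, then $|A^{-1}a|^2\le C|B|^{1/2}|a|^2$.
\item[(ii)] $|A\one_B|^2\le|B|^{1/2}$ and $|\Gamma\one_B|^2\ge c\Lambda(|B|)$.
\item[(iii)] $|\sum_k\alpha_kA\one_{B_k}|^2\le2\sum_k\alpha_k^2|B_k|^{1/2}$ for all real $\alpha_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{four}, $|a\cdot a'|^2\le|Aa'|^2\int\hat a^2/f$ for all $a'$, so $|A^{-1}a|^2\le\int\hat a^2/f$. Use $\hat a^2\le|B||a|^2$ for $\lambda\le1/|B|$, and $1/f\le C|B|^{1/2}$ for $\lambda>1/|B|$.

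(ii) We have $|A\one_B|^2\le\sum_{i,j\in B}\rho(i-j)=|B|^{1/2}$. For $i\in B$, \eqref{rows} gives
\[
(\Gamma\one_B)_i=\sum_{j\ge1,\ j\notin B}|\Gamma_{ij}|\ge\sum_{j>\max B}|\rho(j-i)|\ge c\,(\max B+1-i)^{-1/2}.
\]
Now sum the squares over $i\in B$.

(iii) Let $M_{kl}=\one_{B_k}\cdot\Gamma\one_{B_l}$. By \eqref{rows}, $\sum_{l\ne k}|M_{kl}|\le M_{kk}$. Hence $\sum_{k,l}M_{kl}\alpha_k\alpha_l\le2\sum_kM_{kk}\alpha_k^2$, and (ii) applies.
\end{proof}

We standardize the increments by putting
\[
g=A^{-1}\xi,\qquad g^0=A^{-1}\xi^0,\qquad s_q=A\one_{\{1,\dots,q\}},\qquad s_0=0 .
\]
Then $g^0$ is a standard Gaussian vector, $s_p\cdot s_q=R(p,q)$, and $\kappa u(t_q,x)=s_q\cdot g$. Let $P_J$ be the orthogonal projection onto the span of $\{s_q:q\in J\}$, with $P_\emptyset=0$. Set
\[
\nu_J=\|AP_J\|\le\sqrt2 .
\]

\begin{lemma}\label{proj}
If all the gaps of $J$ are at least $\ell$, where $\ell\ge1$ is an integer, then $\nu_J^2\le C\omega(\ell)$. For every nonempty $J$,
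\[
\|AP_JA\|_{\rm HS}^2\le C\sum_{k=1}^m\omega(\ell_k)^2=CN\tau_N(J)^2 .
\]
\end{lemma}

\begin{proof}
The first claim means that $|\Gamma a|^2\le C\omega(\ell)\,a\cdot\Gamma a$ for $a=\sum_{q\in J}\mu_q\one_{\{1,\dots,q\}}$. Extend $a$ to $\mathbb Z$ by $a_i=0$ for $i>N$ and $a_{1-i}=a_i$. Put
\[
D(h)=\int_0^\pi(1-\cos h\lambda)\,\hat a^2\,d\lambda=\frac14\sum_{i\in\mathbb Z}(a_{i+h}-a_i)^2 .
\]
The jumps of the extended sequence are at least $\ell$ apart, so $D(h)=hD(1)$ for $1\le h\le\ell$. By \eqref{four},
\[
a\cdot\Gamma a\asymp\sum_{h\ge1}h^{-3/2}D(h)\ge c\sqrt\ell\,D(1).
\]
The claim follows, because
\[
|\Gamma a|^2\le C\sum_{h\ge1}h^{-2}D(h)\le C\Lambda(\ell)D(1)+C\ell^{-1/2}\sum_{h>\ell}h^{-3/2}D(h).
\]

For a general $J$, order the gaps as $\ell_{(1)}\le\dots\le\ell_{(m)}$. Delete from $J$ the right endpoints of the $r-1$ shortest gaps. All the gaps of the remaining set $J'$ are at least $\ell_{(r)}$, and the range of $P_{J'}$ has codimension $r-1$ in the range of $P_J$. By the min-max principle, the $r$-th largest eigenvalue of $P_J\Gamma P_J$ is at most $\nu_{J'}^2\le C\omega(\ell_{(r)})$. The matrices $P_J\Gamma P_J$ and $AP_JA$ have the same nonzero eigenvalues, which proves the second claim.
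\end{proof}

The next lemma is a stability property of Gaussian interpolation, uniform in the set of nodes.

\begin{lemma}\label{stab}
For every $J$ and every block $B$, we have $|AP_JA^{-1}\one_B|^2\le C|B|\Lambda(|B|)$.
\end{lemma}

\begin{proof}
Assume $J\neq\emptyset$ and write $P_JA^{-1}\one_B=\sum_{q\in J}\mu_qs_q=Aa$. Taking scalar products with $s_p$, $p\in J$, gives $\Sigma\mu=\varphi$, where
\[
\Sigma=(R(p,q))_{p,q\in J},\qquad \varphi_p=|B\cap\{1,\dots,p\}| .
\]
We first prove that
\begin{equation}\label{mu}
\sum_{q\in J}|\mu_q|\le C|B|^{1/2}.
\end{equation}

Let $\alpha=\Sigma^{-1}(\sgn\mu_q)_{q\in J}$ and $\psi(t)=\sum_{q\in J}\alpha_qR(q,t)$ for $t\in\R$. The function $\psi$ is odd and continuous, it vanishes at infinity, and $|\psi|\le1$ on $J\cup(-J)$. We use the classical identity
\[
{\rm p.v.}\int_\R\frac{|s|^{1/2}-|t|^{1/2}}{|s-t|^{5/2}}\,ds=0,\qquad t\ne0 .
\]
(By scaling one may take $t=1$, and then the substitution $s\mapsto1/s$ changes the sign of the integral.) It shows that ${\rm p.v.}\int(\psi(s)-\psi(t))|s-t|^{-5/2}ds=0$ for $t\notin J\cup(-J)$. So $\psi$ cannot have a positive global maximum outside $J\cup(-J)$. Hence $|\psi|\le1$ on $\R$.

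Next, write $B=\{n_1+1,\dots,n_2\}$ and let $k(t)=\frac2\pi(|t-n_2|^{-1/2}-|t-n_1|^{-1/2})$. By scaling, $\int_\R|k|=C|B|^{1/2}$. For real $p\ne n$,
\[
\lim_{M\to\infty}\int_{-M}^M\frac{\sgn(t-p)}{|t-p|^{1/2}|t-n|^{1/2}}\,dt=\pi\sgn(n-p).
\]
Indeed, the part between $p$ and $n$ is a beta integral, and the two outer parts cancel by symmetry. Since
\[
\partial_pR(p,t)=\tfrac14\big(\sgn(t+p)|t+p|^{-1/2}+\sgn(t-p)|t-p|^{-1/2}\big),
\]
we get $\int\partial_pR(p,t)k(t)\,dt=1_{(n_1,n_2)}(p)$ for almost every $p>0$. We integrate over $p\in(0,q)$. Fubini's theorem applies because $\sup_t\int_0^q|\partial_pR(p,t)|\,dp<\infty$, and it gives $\int R(q,t)k(t)\,dt=\varphi_q$. Therefore
\[
\sum_{q\in J}|\mu_q|=\alpha\cdot\varphi=\int_\R\psi k\le C|B|^{1/2},
\]
which is \eqref{mu}.

Summation by parts gives $2\sin(\lambda/2)\hat a(\lambda)=\sqrt{2/\pi}\sum_q\mu_q\sin q\lambda$, so $|\hat a(\lambda)|\le C|B|^{1/2}/\lambda$. Also $|Aa|^2\le|A^{-1}\one_B|^2\le C|B|^{3/2}$ by Lemma \ref{blocks}(i). Splitting the last integral in \eqref{four} at $1/|B|$, we obtain
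\[
|AP_JA^{-1}\one_B|^2=|\Gamma a|^2\le C|B|^{-1/2}|Aa|^2+C|B|\int_{1/|B|}^\pi\frac{d\lambda}\lambda\le C|B|\Lambda(|B|).\qedhere
\]
\end{proof}

\subsection{The semilinear stochastic heat equation}

We call a function \emph{regular} if it is locally Lipschitz and its gradient has polynomial growth. The vector $\xi$ satisfies the Gaussian integration by parts formula up to a small and slowly varying correction.

\begin{prop}\label{ibp}
The vector $\xi$ has a density. There is a random vector $\eta$ such that, for every regular $\Phi:\R^N\to\R$,
\begin{equation}\label{ibp1}
\E[(\xi_i-\eta_i)\Phi(\xi)]=\sum_{j=1}^N\Gamma_{ij}\E[\partial_j\Phi(\xi)],\qquad 1\le i\le N .
\end{equation}
Moreover, for every $p\ge2$,
\begin{equation}\label{eta}
\|\xi_i-\xi_i^0\|_p+\|\eta_i\|_p\le C_pN^{-3/4},\qquad\|\eta_i-\eta_j\|_p\le C_pN^{-1}|i-j|^{1/4}.
\end{equation}
\end{prop}

\begin{proof}
\emph{Step 1: the identity.} Let $\mathcal H=L^2([0,1]\times\R)$. For $k\in\mathcal H$, let $W(k)$ be its Wiener integral and put
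\[
\phi(s,y)=\E[W(k)u_0(s,y)]=\int_0^s\!\!\int_\R G_{s-r}(y-y')k(r,y')\,dy'dr.
\]
This function is bounded and belongs to $\mathcal H$. The field $u+\eps\phi$ solves \eqref{spde} with $\dot W$ replaced by $\dot W+\eps k_\eps$, where
\[
k_\eps=k-\eps^{-1}\big(b(u+\eps\phi)-b(u)\big).
\]
The field $k_\eps$ is predictable and dominated by the deterministic function $|k|+L|\phi|\in\mathcal H$. Thus Novikov's condition holds, and
\[
\mathcal E_\eps=\exp\Big(-\eps\int k_\eps\,dW-\frac{\eps^2}2\|k_\eps\|_{\mathcal H}^2\Big)
\]
has moments of all orders, bounded for $|\eps|\le1$. By Girsanov's theorem and uniqueness in law,
\begin{equation}\label{gir}
\text{the law of $u+\eps\phi$ under $\mathcal E_\eps\,d\PP$ is the law of $u$ under $\PP$.}
\end{equation}

If $W(k)=a\cdot\xi^0$, then adding $\eps\phi$ to $u$ adds $\eps\Gamma a$ to $\xi$. So the law of $\xi$ is equivalent to all its translates. By Fubini's theorem it is absolutely continuous. The choice $W(k)=u_0(s,y)$ shows in the same way that $u(s,y)$ has a density for $s>0$. In particular, $b$ is almost surely differentiable at $u(s,y)$.

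Let $b'$ be a Borel version of the derivative, with $|b'|\le L$. By dominated convergence, $k_\eps\to k-b'(u)\phi$ in every $L^p(\Omega;\mathcal H)$ as $\eps\to0$. Consequently
\[
\eps^{-1}(\mathcal E_\eps-1)\longrightarrow-W(k)+\int b'(u)\phi\,dW\quad\text{in }L^2(\Omega).
\]
Take $W(k)=\xi_i^0$ and call $\phi_i$ the corresponding function $\phi$. By \eqref{gir}, $\E[\Phi(\xi+\eps\Gamma e_i)\mathcal E_\eps]=\E[\Phi(\xi)]$. The function $\Phi$ is almost surely differentiable at $\xi$, so we may differentiate at $\eps=0$. This gives \eqref{ibp1} with
\[
\eta_i=\xi_i-\xi_i^0+\int b'(u)\phi_i\,dW .
\]

\emph{Step 2: the drift part.} Let $K(s,r)=\int\partial_rG_r(y)\,b(u(s,x-y))\,dy$. The kernels $\partial_rG_r$ and $\partial_r^2G_r$ have integral zero, so we may subtract $b(u(s,x))$ under the integral sign. Then \eqref{reg} gives
\[
\|K(s,r)\|_p\le C_pr^{-3/4},\qquad\|\partial_rK(s,r)\|_p\le C_pr^{-7/4}.
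\]
We have $\int G_r(y)b(u(s,x-y))\,dy=b(u(s,x))+\int_0^rK(s,r')\,dr'$. Hence, by Fubini's theorem,
\[
X(t,x)=\int_0^tD_1(r)\,dr,\qquad D_1(t)=b(u(t,x))+\int_0^tK(s,t-s)\,ds .
\]
It follows that $\|D_1(t)\|_p\le C_p$ and
\[
\|D_1(t+h)-D_1(t)\|_p\le C_p\Big(h^{1/4}+\int_0^hr^{-3/4}dr+\int_0^\infty\!\!\int_s^{s+h}r^{-7/4}dr\,ds\Big)\le C_ph^{1/4}.
\]

\emph{Step 3: the stochastic integral.} By \eqref{cov}, $\phi_i=\kappa\int_{t_{i-1}}^{t_i}\dot\phi_t\,dt$, where
\[
\dot\phi_t(s,y)=\tfrac12\big(\widetilde G_{t+s}-\widetilde G_{t-s}\big)(x-y),\qquad\widetilde G_r=\sgn(r)\,G_{|r|}.
\]
We have $\|\widetilde G_r\|_{L^2(\R)}^2=C|r|^{-1/2}$ and $\|\partial_r\widetilde G_r\|_{L^2(\R)}^2=C|r|^{-5/2}$. Using the first relation for $|r|\le2h$ and the second for $|r|>2h$, we get
\[
\int_\R\|\widetilde G_{r+h}-\widetilde G_r\|_{L^2(\R)}^2\,dr\le Ch^{1/2}.
\]
So $t\mapsto\dot\phi_t$ is bounded and $\frac14$-H\"older from $[0,1]$ to $\mathcal H$. By Burkholder's inequality, $D_2(t)=\int b'(u)\dot\phi_t\,dW$ is bounded and $\frac14$-H\"older in $L^p(\Omega)$. Now \eqref{eta} follows from
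\[
\xi_i-\xi_i^0=\kappa\int_{t_{i-1}}^{t_i}D_1(t)\,dt,\qquad\eta_i=\kappa\int_{t_{i-1}}^{t_i}\big(D_1(t)+D_2(t)\big)dt .\qedhere
\]
\end{proof}

Put $\bar\eta=A^{-1}\eta$. Lemma \ref{blocks}(i) gives $\|A^{-1}\|\le CN^{1/4}$, so by \eqref{eta}
\begin{equation}\label{cm}
\big\||g-g^0|\big\|_p+\big\||\bar\eta|\big\|_p\le C_p .
\end{equation}
For a polynomial vector field $v$ on $\R^N$, let $\delta v(z)=z\cdot v(z)-\operatorname{div}v(z)$. In the variable $g$, \eqref{ibp1} reads $\E[(g_i-\bar\eta_i)\Psi(g)]=\E[\partial_i\Psi(g)]$. We apply it to $\Psi v_i$ and sum over $i$. For regular $\Psi$, with all functions evaluated at $g$, this gives
\begin{equation}\label{ibp2}
\E[\Psi\,\delta v]=\E[v\cdot\nabla\Psi]+\E[\Psi\,\bar\eta\cdot v].
\end{equation}

Let $\gamma$ be the standard Gaussian measure on $\R^N$. We write $\|\cdot\|_\gamma$ and $\langle\cdot,\cdot\rangle_\gamma$ for the norm and the scalar product of $L^2(\gamma)$. The next lemma reduces the estimation of the terms in \eqref{ibp2} to Gaussian computations.

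\begin{lemma}\label{transfer}
(i) If $H$ is a polynomial on $\R^N$ of degree at most $6$, then $\|H(g)\|_p\le C_p\|H\|_\gamma$ for every $p\ge1$.

(ii) Let $v$ be a polynomial vector field of degree at most $3$. Suppose that, for some number $K$ and every block $B$,
\[
\|(A^{-1}\one_B)\cdot v\|_\gamma\le K\big(|B|\Lambda(|B|)\big)^{1/2}.
\]
Then $\E|\bar\eta\cdot v(g)|\le CK$.
\end{lemma}

\begin{proof}
(i) By Taylor's formula, $|H(g)|\le\sum_{k=0}^6|\nabla^kH(g^0)|\,|g-g^0|^k$. Apply H\"older's inequality, \eqref{cm} and \eqref{hyper}.

(ii) We use a dyadic decomposition, as in Young integration. Let $n$ be the least integer with $2^n\ge N$. For $0\le j\le n$, let $\mathcal D_j$ be the partition of $\{1,\dots,N\}$ induced by the intervals $(r2^j,(r+1)2^j]$, $r=0,1,\dots$ It has at most $2N2^{-j}$ blocks.

Let $\eta^{(j)}$ be the vector equal to $\eta_{\min B}$ on each $B\in\mathcal D_j$, and put $\eta^{(n+1)}=0$. Then
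\[
\eta=\sum_{j=0}^n\big(\eta^{(j)}-\eta^{(j+1)}\big)=\sum_{j=0}^n\sum_{B\in\mathcal D_j}\alpha_{j,B}\one_B,
\]
where $\|\alpha_{j,B}\|_2\le CN^{-1}2^{j/4}$ by \eqref{eta}. The Cauchy-Schwarz inequality and (i) yield
\[
\E|\bar\eta\cdot v(g)|\le CK\sum_{j\ge0}N2^{-j}\cdot N^{-1}2^{j/4}\cdot2^{j/2}(1+j)^{1/2}\le CK.\qedhere
\]
\end{proof}

\section{Asymptotic independence for the quartic variation}\label{s4}

The following terminology is that of \cite{CNT}, extended to total variation.

\begin{definition}
Let $X_N$ converge in law to $X_\infty$, let $\Y_N$ be random vectors, and let $*\in\{W,TV,K\}$. The two sequences are $*$-asymptotically independent if $d_*(\PP_{(X_N,\Y_N)},\PP_{X_\infty}\otimes\PP_{\Y_N})\to0$.
\end{definition}

\subsection{A Stein-Malliavin bound adapted to the data}

We have $\mathcal F=F(g)$, where
\[
F(z)=N^{-1/2}\sum_{i=1}^N\big((Ae_i\cdot z)^4-3\big).
\]
Since $g$ has a density and $F$ is a nonconstant polynomial, $\mathcal F$ has a density. With the multiple integrals $I_n$ of the Appendix, define
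\[
F_J=N^{-1/2}\sum_{i=1}^N\Big(I_4\big((P_JAe_i)^{\otimes4}\big)+6I_2\big((P_JAe_i)^{\otimes2}\big)\Big),\qquad F_*=F_{\{1,\dots,N\}} .
\]

\begin{lemma}\label{var}
We have $\|F-F_*\|_\gamma\le CN^{-1/2}$ and $\big|\|F_*\|_\gamma^2-\sigma^2\big|\le C/N$. For nonempty $J$, we have $\|F_J\|_\gamma\le C\tau_N(J)$.
\end{lemma}

\begin{proof}
The first bound follows from \eqref{rows} and the expansion
\[
(Ae_i\cdot z)^4=I_4\big((Ae_i)^{\otimes4}\big)+6\Gamma_{ii}I_2\big((Ae_i)^{\otimes2}\big)+3\Gamma_{ii}^2 .
\]
With $K=AP_JA$, the isometry gives $\|F_J\|_\gamma^2=N^{-1}\sum_{i,j}(24K_{ij}^4+72K_{ij}^2)$. Since $|K_{ij}|\le1$, the last bound follows from Lemma \ref{proj}.

For $F_*$ we have $K=\Gamma$. For $n\in\{2,4\}$,
\[
|\Gamma_{ij}^n-\rho(i-j)^n|\le C|\rho(i+j-1)|\big(|\rho(i-j)|+|\rho(i+j-1)|\big),
\]
and the right-hand side is summable over $i,j\ge1$. Also $\sum_{i,j\le N}\rho(i-j)^n=N\sum_k\rho(k)^n+O(1)$, because $\sum_k|k|\rho(k)^2<\infty$. This proves the second bound.
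\end{proof}

For $J'\subset J$, we use the fields \eqref{elem} of the Appendix to define
\[
v_{J,J'}=\sum_{n\in\{2,4\}}c_n\sum_{r=0}^{n-1}v\big[(P_J-P_{J'})A,\underbrace{P_JA,\dots,P_JA}_{r},\underbrace{P_{J'}A,\dots,P_{J'}A}_{n-1-r}\big],\qquad c_2=6,\ c_4=1 .
\]

\begin{lemma}\label{fields}
The field $v=v_{J,J'}$ has the following properties.
\begin{enumerate}
\item[(i)] $\delta v=F_J-F_{J'}$.
\item[(ii)] $\|a\cdot v\|_\gamma\le C\nu_JN^{-1/2}|A(P_J-P_{J'})a|$ for every $a\in\R^N$.
\item[(iii)] If $H=F$, or if $H$ is in the second chaos with $\|H\|_\gamma\le1$, then
\[
\|v\cdot\nabla H-\langle H,\delta v\rangle_\gamma\|_\gamma\le C\nu_JN^{-1/2}.
\]
\item[(iv)] $\E|\bar\eta\cdot v(g)|\le C\nu_JN^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The tensors $a^{\otimes n}-a'^{\otimes n}$ and $\sum_{r=0}^{n-1}(a-a')\otimes a^{\otimes r}\otimes a'^{\otimes(n-1-r)}$ have the same symmetrization. Together with \eqref{div}, this gives (i).

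All the matrices in the definition of $v$ have norm at most $\nu_J\le\sqrt2$. The fourth chaos kernel of $F$ is $T[A,A,A,A]$, and its second chaos component has bounded norm by Lemma \ref{var}. So (ii) and (iii) follow from Lemma \ref{tensor}.

Finally, (ii) and Lemma \ref{stab}, applied to $J$ and to $J'$, show that the hypothesis of Lemma \ref{transfer}(ii) holds with $K=C\nu_JN^{-1/2}$. This gives (iv).
\end{proof}

From now on $J=\{q_1<\dots<q_m\}$ is fixed and nonempty. We thin it out scale by scale. Put $J_{-1}=\{1,\dots,N\}$ and $J_0=J$. For $j\ge0$, obtain $J_{j+1}$ by scanning $J_j$ from left to right and keeping a point if and only if it is at distance at least $2^{j+1}$ from the last point kept (from $0$, if none has been kept yet). The gaps of $J_j$ are at least $2^j$. Thus $J_j$ is eventually empty, and Lemma \ref{proj} gives
\begin{equation}\label{nu}
\nu_{J_j}^2\le C(1+j)2^{-j/2}\quad(j\ge0),\qquad\sum_{j\ge-1}\nu_{J_j}\le C .
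\end{equation}
We shall use the two fields
\[
v^{(1)}=v_{J_{-1},J_0},\qquad v^{(2)}=\sum_{j\ge-1}v_{J_j,J_{j+1}} .
\]
The first leaves the selected data fixed, but its divergence misses a part of $F_*$. The second has divergence $F_*$, but moves the data slightly.

\begin{lemma}\label{move}
We have $\delta v^{(1)}=F_*-F_J$ and $\delta v^{(2)}=F_*$. For $1\le k\le m$,
\[
s_{q_k}\cdot v^{(1)}=0,\qquad\|s_{q_k}\cdot v^{(2)}\|_\gamma\le CN^{-1/2}\Lambda(\ell_k)\,\ell_k^{-1/4}.
\]
\end{lemma}

\begin{proof}
All the claims but the last are immediate from Lemma \ref{fields}(i) and (ii). Let $q=q_k$ and $\Delta_j=P_{J_j}-P_{J_{j+1}}$. If $2^{j+1}\le\ell_k$, then $q$ is kept at every step up to $J_{j+1}$, so $\Delta_js_q=0$.

Suppose that $2^{j+1}>\ell_k$. By construction there is $q'\in J_{j+1}\cup\{0\}$ with
\[
0\le q-q'\le2+4+\dots+2^{j+1}<2^{j+2}.
\]
Since $\Delta_js_{q'}=0$, Lemma \ref{blocks}(ii) gives $|A\Delta_js_q|\le\nu_{J_j}|s_q-s_{q'}|\le C\nu_{J_j}2^{j/4}$. By Lemma \ref{fields}(ii) and \eqref{nu},
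\[
\|s_q\cdot v^{(2)}\|_\gamma\le CN^{-1/2}\sum_{j:\,2^{j+1}>\ell_k}(1+j)2^{-j/4}\le CN^{-1/2}\Lambda(\ell_k)\,\ell_k^{-1/4}.\qedhere
\]
\end{proof}

The next estimate will give both the upper and the lower bounds. We write $\mathcal S\psi=\sigma^2\partial_t\psi-t\psi$ for the Stein operator.

\begin{prop}\label{sm}
Let $\psi(t,z)$ be a regular function on $\R\times\R^N$ with $|\psi|\le1$ and $|\partial_t\psi|\le1$. Assume that $\psi$ is either of class $C^1$ or of the form $\psi_1(t)\psi_2(z)$. Then, for $v\in\{v^{(1)},v^{(2)}\}$,
\[
\Big|\E[\mathcal S\psi(\mathcal F,g)]+\E[v(g)\cdot\nabla_z\psi(\mathcal F,g)]\Big|\le
\begin{cases}C(N^{-1/2}+\tau_N(J)),&v=v^{(1)},\\ CN^{-1/2},&v=v^{(2)}.\end{cases}
\]
\end{prop}

\begin{proof}
Apply \eqref{ibp2} to $\Psi(z)=\psi(F(z),z)$. In the product case the chain rule holds almost surely, because $\mathcal F$ and $g$ have densities. The expression inside the absolute value equals
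\[
\E[\partial_t\psi\,(\sigma^2-v\cdot\nabla F)]+\E[\psi\,(\delta v-F)]-\E[\psi\,\bar\eta\cdot v].
\]
By Lemma \ref{fields}(iii), (iv) and \eqref{nu},
\[
\|v\cdot\nabla F-\langle F,\delta v\rangle_\gamma\|_\gamma+\E|\bar\eta\cdot v(g)|\le CN^{-1/2}.
\]
By Lemma \ref{var},
\[
|\langle F,\delta v\rangle_\gamma-\sigma^2|+\|\delta v-F\|_\gamma\le C\big(N^{-1/2}+\|F_*-\delta v\|_\gamma\big).
\]
The last norm equals $\|F_J\|_\gamma\le C\tau_N(J)$ for $v^{(1)}$, and it vanishes for $v^{(2)}$. Lemma \ref{transfer}(i) completes the proof.
\end{proof}

\subsection{The main result}

\begin{theorem}\label{main}
Let $u$ solve \eqref{spde} with $b$ Lipschitz, and let $w_N,\tau_N$ be given by \eqref{rates}. There are constants $c,C>0$, and for each $\eps>0$ a constant $C_\eps$, such that for every $N\ge1$ and every nonempty $J\subset\{1,\dots,N\}$,
\begin{align}
c\,w_N(J)-\frac C{\sqrt N}\le d_W\big(\PP_{(U_N,\Y_J)},\PP_Z\otimes\PP_{\Y_J}\big)&\le C\,w_N(J)+\frac C{\sqrt N},\label{mW}\\
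c\,\tau_N(J)-\frac C{\sqrt N}\le d_{TV}\big(\PP_{(U_N,\Y_J)},\PP_Z\otimes\PP_{\Y_J}\big)&\le C\,\tau_N(J)+\frac C{\sqrt N},\label{mTV}\\
d_K\big(\PP_{(U_N,\Y_J)},\PP_Z\otimes\PP_{\Y_J}\big)&\le C_\eps N^{-1/2+\eps}.\label{mK}
\end{align}
\end{theorem}

\begin{proof}
Multiplying the first coordinate by a positive constant preserves $d_{TV}$ and $d_K$, and changes $d_W$ by a bounded factor. By \eqref{red}, we may thus replace $(U_N,Z)$ by $(\mathcal F,Z_0)$. We take $Z_0$ independent of $W$. A function of $y\in\R^m$ is regarded as a function of $z\in\R^N$ through $y_k=\kappa^{-1}s_{q_k}\cdot z$, so that $z=g$ corresponds to $y=\Y_J$.

\medskip
\emph{Step 1: the upper bounds in \eqref{mW} and \eqref{mTV}.} Let $h(t,y)$ be smooth with bounded gradient. Let $\psi(\cdot,y)$ be the bounded solution of $\mathcal S\psi=h(\cdot,y)-\E h(Z_0,y)$. By the explicit formula in the Appendix, $\psi$ is $C^1$ with bounded gradient. Moreover,
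\[
\E h(\mathcal F,\Y_J)-\E h(Z_0,\Y_J)=\E[\mathcal S\psi(\mathcal F,\Y_J)],\qquad v\cdot\nabla_z\psi=\kappa^{-1}\sum_{k=1}^m(s_{q_k}\cdot v)\,\partial_{y_k}\psi .
\]

If $|h|\le1$, then $|\psi|+|\partial_t\psi|\le C$ by \eqref{stein}, while $v^{(1)}\cdot\nabla_z\psi=0$ by Lemma \ref{move}. Such functions $h$ determine $d_{TV}$, so Proposition \ref{sm} gives the upper bound in \eqref{mTV}.

If $h$ is $1$-Lipschitz, then again $|\psi|+|\partial_t\psi|\le C$. The function $h(\cdot,y)-h(\cdot,y')$ is bounded by $|y-y'|$, so \eqref{stein} and linearity give $|\nabla_y\psi|\le C$. By Lemmas \ref{transfer}(i) and \ref{move},
\[
\E|v^{(2)}\cdot\nabla_z\psi|\le C\kappa^{-1}\Big(\sum_{k=1}^m\|s_{q_k}\cdot v^{(2)}\|_\gamma^2\Big)^{1/2}\le Cw_N(J).
\]
Proposition \ref{sm} now gives the upper bound in \eqref{mW}, since smooth $1$-Lipschitz functions determine $d_W$.

\medskip
\emph{Step 2: the bound \eqref{mK}.} Fix $t_*\in\R$ and $y^*\in\R^m$. Let $M(z)=\max_k(s_{q_k}\cdot z-\kappa y_k^*)$, so that $\{\Y_J\le y^*\}=\{M(g)\le0\}$. Let $r=N^{-1/2}$. Let $\varphi$ be the continuous function equal to $1$ on $(-\infty,0]$, to $0$ on $[r,\infty)$, and affine in between.

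The vector $a=A^{-1}e_1$ satisfies $|a|\le C$ by Lemma \ref{blocks}(i), and $s_q\cdot a=1$ for all $q\ge1$. Hence $M(z+ta)=M(z)+t$. We apply \eqref{ibp2} to the constant field $a$ and use \eqref{cm}:
\begin{equation}\label{anti}
r^{-1}\PP(0<M(g)<r)=\big|\E[\varphi(M(g))\,a\cdot(g-\bar\eta)]\big|\le C .
\end{equation}

Let $\psi_1$ be the bounded solution of $\mathcal S\psi_1=1_{(-\infty,t_*]}-\PP(Z_0\le t_*)$, and put $\psi(t,z)=\psi_1(t)\varphi(M(z))$. By \eqref{anti},
\[
\big|\PP(\mathcal F\le t_*,\Y_J\le y^*)-\PP(Z_0\le t_*)\PP(\Y_J\le y^*)\big|\le\big|\E[\mathcal S\psi(\mathcal F,g)]\big|+Cr .
\]
Almost everywhere, $|v^{(2)}\cdot\nabla M|\le\max_k|s_{q_k}\cdot v^{(2)}|$. By Lemmas \ref{transfer}(i) and \ref{move}, this maximum, evaluated at $g$, has $L^p$ norm at most $C_pN^{1/p-1/2}$. H\"older's inequality and \eqref{anti} give
\[
\E|v^{(2)}\cdot\nabla_z\psi|\le C_p\,r^{-1}\,r^{1-1/p}N^{1/p-1/2}=C_pN^{-1/2+3/(2p)} .
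\]
Apply Proposition \ref{sm} and take $p$ large.

\medskip
\emph{Step 3: test functions for the lower bounds.} Put
\[
d_k=\ell_k^{-1/4}(s_{q_k}-s_{q_{k-1}}),\qquad\zeta_k=d_k\cdot z=\kappa\,\ell_k^{-1/4}(y_k-y_{k-1}),\qquad y_0=0 .
\]
For $\beta\in[0,\infty)^m$, the polynomial $Q_\beta=\sum_k\beta_k(\zeta_k^2-|d_k|^2)$ is a function of $y$ and belongs to the second chaos. By Lemma \ref{blocks}, $|d_k|\le1$, and the matrix $D$ with columns $d_k$ satisfies $\|D\|^2\le2$. Hence
\[
\|Q_\beta\|_\gamma=\sqrt2\,\|D\operatorname{diag}(\beta)D^{\top}\|_{\rm HS}\le C|\beta| .
\]
By Lemma \ref{blocks}(ii),
\begin{equation}\label{covQ}
\langle Q_\beta,F_*\rangle_\gamma=12N^{-1/2}\sum_k\beta_k|Ad_k|^2\ge cN^{-1/2}\sum_k\beta_k\,\omega(\ell_k)\ge0 .
\end{equation}

Let $\beta,\beta'\in[0,\infty)^m$ have norm at most $1$, and write $Q=Q_\beta$, $Q'=Q_{\beta'}$. By Lemma \ref{transfer}(i) there is a constant $M_0$, independent of $N,J,\beta,\beta'$, such that the event
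\[
E_0=\{\max(|\mathcal F|,|Q(g)|,|Q'(g)|)\le M_0\}
\]
has probability at least $1/2$. Fix a smooth function $\chi$ equal to $1$ on $(-\infty,-2M_0]$ and to $0$ on $[2M_0,\infty)$, with $\chi'<0$ in between. Define
\[
\psi=e^{-t^2}\chi(Q)\chi(Q'),\qquad h(t,y)=\mathcal S\psi=-(1+2\sigma^2)\,te^{-t^2}\chi(Q)\chi(Q').
\]
The function $h$ is bounded by $C$. It is odd in $t$, so $\E h(Z_0,\Y_J)=0$.

We apply Proposition \ref{sm} with $v=v^{(2)}$. By Lemma \ref{fields}(iii), \eqref{nu} and Lemma \ref{transfer}(i), the variable $(v\cdot\nabla Q)(g)$ is within $CN^{-1/2}$ of the constant $\langle Q,F_*\rangle_\gamma$ in $L^1(\Omega)$. The same holds for $Q'$. Therefore
\begin{align*}
\E h(\mathcal F,\Y_J)\ge{}&\langle Q,F_*\rangle_\gamma\,\E\big[e^{-\mathcal F^2}|\chi'(Q)|\chi(Q')\big]\\
&+\langle Q',F_*\rangle_\gamma\,\E\big[e^{-\mathcal F^2}\chi(Q)|\chi'(Q')|\big]-CN^{-1/2}.
\end{align*}
The second term is nonnegative by \eqref{covQ}. The expectation in the first term is at least $c$, as one sees by restricting it to $E_0$. Thus
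\begin{equation}\label{low}
\E h(\mathcal F,\Y_J)-\E h(Z_0,\Y_J)\ge cN^{-1/2}\sum_k\beta_k\,\omega(\ell_k)-CN^{-1/2}.
\end{equation}
Take $\beta'=0$, and let $\beta$ be the unit vector proportional to $(\omega(\ell_k))_k$. This gives the lower bound in \eqref{mTV}.

\medskip
\emph{Step 4: the lower bound in \eqref{mW}.} Let
\[
S=\sum_k\Lambda(\ell_k)^2\ell_k^{-1/2},\qquad S_0=\sum_k\Lambda(\ell_k)^2\le\sqrt N\,S,
\]
so that $w_N(J)=N^{-3/4}\sqrt S$. If $S<\sqrt N$, then $w_N(J)<N^{-1/2}$, and the bound is trivial once $c\le C$. So assume $S\ge\sqrt N$, which implies $S_0\le S^2$. In Step 3 choose
\[
\beta_k=\frac{\Lambda(\ell_k)}{\sqrt{S_0}},\qquad\beta_k'=\frac{\Lambda(\ell_k)^2}{S\sqrt{\ell_k}} .
\]
Then $|\beta|=1$ and $|\beta'|\le\sum_k\beta'_k=1$.

We estimate the Lipschitz constant of $h$. On the support of $h$ we have $Q'\le2M_0$, hence $\sum_k\beta_k'\zeta_k^2\le2M_0+1$. Direct differentiation gives
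\[
|\nabla_yQ|^2+|\nabla_yQ'|^2\le16\kappa^2\sum_k\big(\beta_k^2+\beta_k'^2\big)\ell_k^{-1/2}\zeta_k^2 .
\]
Moreover,
\[
\beta_k^2\ell_k^{-1/2}=\beta_k'\frac S{S_0},\qquad\beta_k'^2\ell_k^{-1/2}=\beta_k'\frac{\omega(\ell_k)^2}S\le C\beta_k'\frac S{S_0}.
\]
So $|\nabla_yh|\le CK$, where $K=N^{1/4}\sqrt{S/S_0}\ge1$. Since $|\partial_th|\le C$, the function $h$ is $CK$-Lipschitz. Finally,
\[
N^{-1/2}\sum_k\beta_k\,\omega(\ell_k)=\frac S{\sqrt{NS_0}}=Kw_N(J).
\]
Dividing \eqref{low} by $CK$ and using $K\ge1$ finishes the proof.
\end{proof}

\begin{corollary}\label{cor}
In the setting of Theorem \ref{main}, let $J(N)\subset\{1,\dots,N\}$ be nonempty sets of cardinality $m(N)$.
\begin{enumerate}
\item[(i)] The sequences $(U_N)$ and $(\Y_{J(N)})$ are always $W$- and $K$-asymptotically independent. The distance in \eqref{mW} is at most $C(\sqrt{m(N)}\,N^{-3/4}+N^{-1/2})$. For the full sample it is of exact order $N^{-1/4}$ as $N\to\infty$.
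\item[(ii)] They are $TV$-asymptotically independent if and only if $m(N)/N\to0$. The distance in \eqref{mTV} is at most $C\sqrt{m(N)/N}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The summands in \eqref{rates} are bounded, so $w_N\le C\sqrt m\,N^{-3/4}$ and $\tau_N\le C\sqrt{m/N}$. For the full sample, $w_N=N^{-1/4}$. Since $\sum_k\ell_k\le N$, the Cauchy-Schwarz inequality gives $\sum_k\ell_k^{-1}\ge m^2/N$. Hence $\tau_N\ge m/N$.
\end{proof}

We close the section with two comments.

\begin{remark}\rm
\begin{itemize}
\item[i)] The rates depend on the position of the selected times as well as on their number. For $J=\{1,\dots,m\}$ we have $w_N=\sqrt m\,N^{-3/4}$ and $\tau_N=\sqrt{m/N}$. If $m$ divides $N$ and $J$ consists of the multiples of $N/m$, then
\[
w_N=\frac{m^{3/4}}N\Big(1+\log\frac Nm\Big),\qquad\tau_N=\frac mN\Big(1+\log\frac Nm\Big).
\]
\item[ii)] The two sides of \eqref{mW} have the same order as soon as $w_N(J)$ exceeds a large constant times $N^{-1/2}$. The same is true of \eqref{mTV} and $\tau_N(J)$. Below that level we prove only the upper bound $CN^{-1/2}$. We prove no lower bound for $d_K$.
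\end{itemize}
\end{remark}

\section{Asymptotic independence for the viscosity parameter estimator}\label{s5}

To treat the estimator in the Wasserstein distance we need a negative moment of $V_N$. Proposition \ref{ibp} provides it.

\begin{lemma}\label{neg}
For $N\ge33$, we have $\|(3+\mathcal F/\sqrt N)^{-1}\|_2\le C$.
\end{lemma}

\begin{proof}
Let $H=N/(|\xi|^2+\eps)$ with $\eps>0$. Apply \eqref{ibp1} to $\Phi=\xi_iH^4$ and sum over $i$. Since $\operatorname{tr}\Gamma\ge N-\frac12$ and $\|\Gamma\|\le2$,
\[
\E\big[(|\xi|^2-\eta\cdot\xi)H^4\big]=\E\Big[\Big(\operatorname{tr}\Gamma-\frac{8\,\xi\cdot\Gamma\xi}{|\xi|^2+\eps}\Big)H^4\Big]\ge\frac N2\,\E[H^4].
\]
The left-hand side is at most $N\E[H^3]+\sqrt N\,\E[|\eta|H^{7/2}]$, and $\||\eta|\|_8\le C$ by \eqref{eta}. By H\"older's inequality,
\[
\|H\|_4^4\le2\|H\|_4^3+C\|H\|_4^{7/2}.
\]
As $H$ is bounded, this implies $\|H\|_4\le C$ uniformly in $\eps$. Let $\eps\to0$ and use $3+\mathcal F/\sqrt N=N^{-1}\sum_i\xi_i^4\ge(|\xi|^2/N)^2$.
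\end{proof}

\begin{theorem}\label{est}
Let $u$ solve \eqref{spde} with $b$ Lipschitz. For $N\ge33$ and every nonempty $J\subset\{1,\dots,N\}$, the estimates \eqref{mW}, \eqref{mTV} and \eqref{mK} hold with $(U_N,Z)$ replaced by $(\overline\theta_N,Z_1)$. Consequently, Corollary \ref{cor} holds for $(\overline\theta_N,N\ge33)$.
\end{theorem}

\begin{proof}
Let $r=1/(3\sqrt N)$ and $\Theta(t)=t/(1+rt)$, so that $\overline\theta_N=-\frac\theta3\Theta(\mathcal F)$. By Lemmas \ref{neg} and \ref{transfer}(i),
\[
\E|\Theta(\mathcal F)-\mathcal F|=\frac1{\sqrt N}\,\E\Big[\frac{\mathcal F^2}{3+\mathcal F/\sqrt N}\Big]\le\frac C{\sqrt N}.
\]
The two Wasserstein bounds follow from Theorem \ref{main} and the triangle inequality.

Let $p_\sigma$ be the density of $Z_0$. The density of $\Theta(Z_0)$ is $p_\sigma(t/(1-rt))(1-rt)^{-2}$. For $|t|\le1/(2r)$, it differs from $p_\sigma(t)$ by at most $Cr(|t|+|t|^3)e^{-ct^2}$. Since $\PP(|Z_0|>1/(2r))\le Cr$, we get
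\begin{equation}\label{mob}
d_{TV}(\PP_{\Theta(Z_0)},\PP_{Z_0})\le CN^{-1/2}.
\end{equation}
Now compare the laws of $(\overline\theta_N,\Y_J)$ and $(-\frac\theta3\Theta(Z_0),\Y_J)$. As $\Theta$ is injective, their total variation distance equals the one in \eqref{mTV}. The preimage of a half-line under $\Theta$ is a union of at most two intervals, and $\mathcal F$ and $Z_0$ have no atoms. So their Kolmogorov distance is at most four times the one in \eqref{mK}. We conclude with \eqref{mob}.
\end{proof}

\section{Appendix: Tools from Malliavin calculus and Stein's method}

We need Malliavin calculus only on $(\R^N,\gamma)$; see \cite[Chapter 2]{NP}. There the Malliavin derivative is $\nabla$ and its adjoint is $\delta$, so that $\int v\cdot\nabla H\,d\gamma=\langle H,\delta v\rangle_\gamma$. For a tensor $h$ of order $n$, we denote by $I_n(h)$ the multiple integral of its symmetrization $\tilde h$. It is a polynomial of degree at most $n$. Integrals of different orders are orthogonal, and $\|I_n(h)\|_\gamma^2=n!|\tilde h|^2\le n!|h|^2$. For symmetric $h,h'$ of orders $n,p$, one has $\partial_iI_n(h)=nI_{n-1}(h(i,\cdot))$ and
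\begin{equation}\label{prod}
I_n(h)I_p(h')=\sum_{r=0}^{n\wedge p}r!\binom nr\binom prI_{n+p-2r}(h\otimes_rh'),
\end{equation}
where $\otimes_r$ is the contraction of $r$ indices.

By hypercontractivity, the $L^p(\gamma)$ norms, $1\le p<\infty$, are equivalent on polynomials of bounded degree, with constants independent of $N$. If $H$ has degree at most $6$, its chaos expansion gives $\int|\nabla^kH|^2d\gamma\le6^k\|H\|_\gamma^2$. Since $|\nabla^kH|^2$ is a polynomial, it follows that
\begin{equation}\label{hyper}
\big\||\nabla^kH|\big\|_{L^p(\gamma)}\le C_p\|H\|_\gamma,\qquad0\le k\le6 .
\end{equation}

For $N\times N$ matrices $M_1,\dots,M_n$, define the tensor $T[M_1,\dots,M_n]=N^{-1/2}\sum_iM_1e_i\otimes\dots\otimes M_ne_i$ and the vector field
\begin{equation}\label{elem}
v[M_1,\dots,M_n]=N^{-1/2}\sum_{i=1}^NI_{n-1}(M_2e_i\otimes\dots\otimes M_ne_i)\,M_1e_i .
\end{equation}
The usual formula for the divergence of a chaos expansion gives
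\begin{equation}\label{div}
\delta v[M_1,\dots,M_n]=I_n(T[M_1,\dots,M_n]).
\end{equation}

\begin{lemma}\label{tensor}
Let $n\in\{2,4\}$ and $v=v[M_1,\dots,M_n]$. For every $a\in\R^N$,
\[
\|a\cdot v\|_\gamma\le CN^{-1/2}|M_1^{\top}a|\prod_{j\ge2}\|M_j\| .
\]
If $H=I_2(h)$ with $h$ symmetric and $|h|\le1$, or $H=I_4(h)$ with $h=T[A,A,A,A]$, then
\[
\|v\cdot\nabla H-\langle H,\delta v\rangle_\gamma\|_\gamma\le CN^{-1/2}\prod_{j\ge1}\|M_j\| .
\]
\end{lemma}

\begin{proof}
For a nonempty $E\subset\{1,\dots,n\}$, let $V_E$ be the linear map $e_i\mapsto\bigotimes_{j\in E}M_je_i$. It is the isometry $e_i\mapsto e_i^{\otimes|E|}$ followed by $\bigotimes_{j\in E}M_j$, so $\|V_E\|\le\prod_{j\in E}\|M_j\|$. The first bound follows, because $a\cdot v=N^{-1/2}I_{n-1}(V_{\{2,\dots,n\}}M_1^{\top}a)$.

Let $T=T[M_1,\dots,M_n]=N^{-1/2}V_{\{1,\dots,n\}}\one_{\{1,\dots,N\}}$. Then $|T|\le\prod_j\|M_j\|$. If $E$ and its complement are nonempty, the matrix obtained from $T$ by grouping the indices in $E$ and in $E^c$ is $N^{-1/2}V_{E^c}V_E^{\top}$. Consequently, contracting some but not all of the indices of $T$ with a tensor $h$ gives a tensor of norm at most
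\begin{equation}\label{contr}
N^{-1/2}|h|\prod_j\|M_j\| .
\end{equation}

Let $p$ be the order of $h$, and note that $|h|\le4$ in both cases of the statement. By \eqref{prod}, $v\cdot\nabla H$ is a linear combination, with universal coefficients, of multiple integrals of contractions of $T$ with $h$ over $r$ indices, $1\le r\le n\wedge p$. The terms with $r=n=p$ make up the mean $\langle H,\delta v\rangle_\gamma$. The terms with $r<n$ are bounded by \eqref{contr}. The only remaining case is $r=n=2$, $p=4$. There we apply \eqref{contr} with the roles of $T$ and $h=T[A,A,A,A]$ exchanged, and obtain the bound $4N^{-1/2}|T|$.
\end{proof}

Finally, let $h:\R\to\R$ be bounded and measurable, or Lipschitz. The bounded solution of Stein's equation $\sigma^2\psi'(t)-t\psi(t)=h(t)-\E h(Z_0)$ is
\[
\psi(t)=\sigma^{-2}e^{t^2/(2\sigma^2)}\int_{-\infty}^t\big(h(s)-\E h(Z_0)\big)e^{-s^2/(2\sigma^2)}ds .
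\]
It satisfies (see \cite[Lemma 2.4]{CGS})
\begin{equation}\label{stein}
\|\psi\|_\infty+\|\psi'\|_\infty\le C\min\big(\|h\|_\infty,\|h\|_{\rm Lip}\big).
\end{equation}

\end{document}
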